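\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Explicit approximate unitary designs of near-optimal size\\ and applications to quantum encryption}
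\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct explicit $\epsilon$-approximate unitary $t$-designs whose size exceeds the minimum possible by at most a factor $\poly(1/\epsilon)$, independent of $t$ and of the dimension $d$. This holds in one-to-one norm, where at most $d^t\poly(1/\epsilon)$ unitaries are used, in diamond norm, and for every intermediate amount of side information. On qubits the unitaries have efficient circuits. The designs come from a general result: in any compact group, a fixed list of $D\,\poly(1/\epsilon)$ short words in a generating set of bounded size and constant spectral gap twirls every state of a $D$-dimensional representation up to trace distance $\epsilon$. As an application, we give an efficient, perfectly secret, length-preserving encryption scheme for $n$ qubits that is $\epsilon$-non-malleable against $m\leq n$ qubits of side information. Its key has $2n+2m+O(\log n\,\log^2(n/\epsilon))$ bits, and $2n+2m-O(1)$ bits are necessary for length-preserving schemes.
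\end{abstract}

\section{Introduction}

An approximate unitary $t$-design is a finite list of unitaries on $\C^d$ such that applying a random one of them to $t$ systems has nearly the same effect as applying a Haar unitary. The logarithm of its size is the number of random bits that it consumes. In cryptography these bits are the secret key, so the size matters well beyond its order of growth: squaring it doubles the key.

The necessary size depends on how the error is measured. The diamond norm allows inputs entangled with an arbitrary reference system, while the one-to-one norm allows no reference. For $t=1$, the weaker norm brings the size down from about $d^2$ to about $d$ \cite{HLSW04,Aub09}. Lancien and Majenz \cite{LM20} extended this saving to all $t$, by showing that $O((td)^t(t\log d)^6/\epsilon^2)$ independent samples from an exact design form such a \emph{weak} design. They also approximated the twirl of quantum channels, and deduced that non-malleable encryption of $n$ qubits needs only about $2n$ bits of key, instead of $4n$, if the adversary has no side information. All these objects are random lists of exponential length, which cannot be stored or shared efficiently. The problem of finding efficiently specifiable ones is raised at the end of \cite{LM20}.

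Known explicit constructions for general $t$ go through spectral gaps. They have size $(d^t/\epsilon)^{O(1)}$ in \cite{OSP23}. Combining them with the almost Ramanujan amplification of \cite{JMRW22} gives weak designs of size $(d^t/\epsilon^2)^{1+o(1)}$, where the overhead grows faster than any power of $\log d^t$. For the channel twirl this route does not even give the right exponent. Comparing the diamond and Hilbert--Schmidt norms costs a factor $d^{3/2}$, which leads to keys of about $3n$ bits.

\subsubsection*{Our contribution}

We give explicit designs that, for fixed error, have the smallest possible size up to a constant factor. Allow a reference system of dimension $k$, and set
\begin{equation}\label{eq:R}
R(d,t,k)=\sum_{\lambda} d_\lambda\min(d_\lambda,kf_\lambda).
\end{equation}
Here $\lambda$ ranges over the partitions of $t$ with at most $d$ parts, and $d_\lambda,f_\lambda$ are the dimensions of the corresponding irreducible representations of $U(d)$ and $S_t$. Theorem~\ref{th:design} states that every $\epsilon$-approximate design has at least $(1-\epsilon/2)R$ elements, and constructs one with at most $(2/\epsilon)^C R$ elements, where $C$ is a universal constant. There is no restriction on $d$, $t$ or $k$. In one-to-one norm $R\leq d^t$, with equality for $t\leq d$. In diamond norm $R=\binom{d^2+t-1}{t}$. For $d=2^n$, a circuit for the $i$-th unitary can be computed from $i$ and $R$ in time $\poly(n,t,\log(1/\epsilon))$.

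This is a special case of Theorem~\ref{th:main}, which applies to every compact group and assumes only a spectral gap. For instance, it also gives $\epsilon$-almost $t$-wise independent permutations of $M$ points with at most $M^t\poly(1/\epsilon)$ members.

The idea is to recycle randomness. A walk on an almost Ramanujan generating set turns $99\%$ of its random bits into entropy of the state. The remaining entropy is still in the seed, so we hash it out and use it to take further steps. The hash function needs a seed of its own, which we spend on steps of the walk as well. Each such round reduces the wasted entropy by a constant factor, until $O(\log(1/\epsilon))$ bits are left. The difficulty is that we only know an upper bound on the waste. On the part of the state that is already better mixed than expected, the hash value may be strongly correlated with the state. We keep that value so short that it cannot undo the progress of the round.

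\subsubsection*{An application}

In Theorem~\ref{th:nm} we construct an efficient encryption scheme from $n$ qubits to $n$ qubits that is perfectly secret and is $\epsilon$-non-malleable against $m\leq n$ qubits of side information. Its key length is $2n+2m+O(\log n\log^2(n/\epsilon))$, and we prove a lower bound of $2n+2m-4$. The random, inefficient scheme of \cite{LM20} uses $2n+4m+O(\log(n/\epsilon))$ bits. Our scheme consists of the quantum one-time pad, a Clifford circuit supplied by Theorem~\ref{th:main}, and a non-Clifford circuit with a very short key that spreads every traceless operator over almost all Pauli operators.

\subsubsection*{Related work}

For $t=1$, explicit weak designs were found by Ambainis and Smith \cite{AS04}, and Dickinson and Nayak \cite{DN06} reduced their size to $O(d/\epsilon^2)$. Non-explicit weak designs of small order also follow from random tensor product expanders \cite{HH09}. Lower bounds on the size of diamond-norm designs appear in \cite{BHH16,BY26}. Explicit almost $t$-wise independent permutations of size $(M^t/\epsilon)^{O(1)}$ are due to \cite{KNR09,Kas07}, and \cite{JMRW22} brings the exponent of $M^t$ down to $1+o(1)$. The asymptotic randomness cost of twirling many copies of a given state was determined in \cite{Wak17}.

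Extracting unused entropy from a seed is a classical idea \cite{NZ96,RR99}, and so is storing it in a short buffer \cite{CRVW02}. Our hashing estimates are versions of the leftover hash lemma for almost universal families \cite{TSSR11}. We use two substantial results as black boxes: the operator version \cite{JMRW22} of Ta-Shma's amplification \cite{TaS17}, and the expanders on the unitary group of \cite{ABHHT26}, which build on \cite{BH26}.

Quantum non-malleability was introduced in \cite{ABW09} and developed in \cite{AM17}. If ciphertexts may be longer than messages, authentication \cite{BCGST02} already achieves it with about $2n$ bits of key, as noted in \cite{ABW09}. Combining a Pauli twirl with a mixing of the Pauli operators goes back to \cite{DCEL09}. Our spreading circuit alternates uncertainty relations and extractors, following Indyk \cite{Ind07} and Fawzi, Hayden and Sen \cite{FHS13}. The new constraint is that both steps must be realized by conjugation on operators.

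\subsubsection*{Notation and standard definitions}

Logarithms are in base $2$, and $\|\cdot\|_p$ is the Schatten $p$-norm. Lists may contain repetitions, and $\E$ over a list is the uniform average. For a linear map $\mathcal M$ on operators, $\|\mathcal M\|_{\diamond,k}=\|\mathcal M\otimes\id_k\|_{1\to1}$. This is the one-to-one norm for $k=1$, and the diamond norm once $k$ reaches the input dimension. All constants $C$ and all constants implicit in $O(\cdot)$ are universal. We use the gentle measurement inequality: if $X\geq0$, $\Tr X\leq1$ and $\Pi$ is a projector, then
\begin{equation}\label{eq:gentle}
\|X-\Pi X\Pi\|_1\leq 2\sqrt{\Tr((\one-\Pi)X)}.
\end{equation}

\section{Preliminaries on representations and expanders}

Let $G$ be a compact group and $\pi$ a finite-dimensional unitary representation. We write $g\cdot X=\pi(g)X\pi(g)^*$ and, for a list $S$ of elements of $G$,
\[ T(X)=\int_G g\cdot X\,dg,\qquad T_S(X)=\E_{g\in S} g\cdot X. \]
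The twirl $T$ is the Hilbert--Schmidt orthogonal projection onto the invariant operators, and $TT_S=T_ST=T$. We say that $S$ has \emph{gap $\gamma$ for $\pi$} if $\|T_S-T\|_{2\to2}\leq1-\gamma$. It has \emph{uniform gap $\gamma$} if $\|\E_{g\in S}\varrho(g)-\int\varrho(g)dg\|_\infty\leq1-\gamma$ for every finite-dimensional unitary representation $\varrho$. Taking $\varrho=\pi\otimes\bar\pi$ shows that it then has gap $\gamma$ for every $\pi$.

For $G=U(d)$ or $SU(d)$ and $\pi(U)=U^{\otimes t}$, we denote these channels by $T^{(t)}$ and $T_S^{(t)}$. Both groups give the same $T^{(t)}$. Schur--Weyl duality reads
\begin{equation}\label{eq:SW}
(\C^d)^{\otimes t}\cong\bigoplus_\lambda V_\lambda\otimes[\lambda],\qquad \dim V_\lambda=d_\lambda,\quad\dim[\lambda]=f_\lambda,
\end{equation}
with pairwise inequivalent irreducible $U(d)$-modules $V_\lambda$. Hence $R(d,t,k)\leq kd^t$. For $t\leq d$, the hook formulas give $d_\lambda/f_\lambda=\frac1{t!}\prod_{(i,j)\in\lambda}(d+j-i)\geq\binom dt$, so equality holds when $k\leq\binom dt$. For $k\geq d^t$ we have $R(d,t,k)=\sum_\lambda d_\lambda^2=\binom{d^2+t-1}{t}$.

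We need the following two amplification results. Both hold for arbitrary unitary matrices $u_1,\ldots,u_p$, and the words do not depend on these matrices.
\begin{itemize}
\item \cite[Theorem 1.3]{OSP23}. In time $\poly(p/\gamma)$ one can compute a list of words in the $u_i^{\pm1}$ whose average has norm at most $1/2$ whenever $\|\E_iu_i\|_\infty\leq1-\gamma$.
\item \cite[Theorem 1.10]{JMRW22}. In time $\poly(p/\eta)$ one can compute a list of $O(p/\eta^{2+o(1)})$ words in the $u_i$ whose average has norm at most $\eta$ whenever $\|\E_iu_i\|_\infty\leq1/2$. The $o(1)$ refers to $\eta\to0$.
\end{itemize}

\begin{lemma}\label{lem:ramanujan}
Given $p$ and $\gamma$, one can compute in time $\poly(p/\gamma)$ a list $\Sigma$ of $q$ words in $p$ letters and their inverses, with $2\leq q\leq(2p/\gamma)^{O(1)}$, such that the following holds. If the letters are replaced by a list with gap $\gamma$ for $\pi$, then
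\begin{equation}\label{eq:ramanujan}
\|T_\Sigma-T\|_{2\to2}^2\leq q^{-0.99}.
\end{equation}
\end{lemma}
\begin{proof}
Apply the two results in turn to the action of the letters on $\ker T$. If the first list has $p_1$ words, the second has $q\leq Cp_1\eta^{-2.01}$ words, where we may assume $C\geq2$. For $\eta=(Cp_1)^{-100}$ this gives $q\leq\eta^{-2.02}$, so $\eta^2\leq q^{-0.99}$. If $q=1$, list the word twice.
\end{proof}

A standard way of proving a gap is as follows. Suppose that $S$ contains the identity, and that every unit vector $w$ orthogonal to the invariant vectors is moved a distance at least $\eta$ by some $g\in S$. Then $\|w+\varrho(g)w\|\leq2-\eta^2/4$, so $S$ has uniform gap $\eta^2/(4|S|)$. Moreover, some element of $G$ always moves such a $w$ by at least $1$, because $\int(w-\varrho(g)w)dg=w$.

\begin{lemma}\label{lem:generators}
\begin{enumerate}
\item[i)] For every $d\geq2$ there is an explicit list in $SU(d)$ of size $O(1)$ with uniform gap $\Omega(1)$. If $d=2^n$, its elements can be taken to be circuits of $O(n)$ gates on boundedly many qubits, of depth one if $3$ divides $n$.
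\item[ii)] The identity and the images of the Hadamard, phase and CNOT gates form a list in $Sp(2n,\F_2)$ of size $O(n^2)$ with uniform gap $1/\poly(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims in i) for general $d$, and for $d=2^n$ with $3\mid n$, are \cite[Theorem 1.4 and Corollary 2.18]{ABHHT26}. It remains to treat $n=n'+j$, where $n'$ is a positive multiple of $3$ and $j\in\{1,2\}$. Split the computational basis into at most $8$ blocks according to the first $j+1$ bits. Each pair of blocks carries a copy of $SU(2^{n'})$. Take the identity and the generators of all these copies. These are controlled versions of the $n'$-qubit generators, up to a permutation of the blocks, so they have $O(n)$ gates. By block Givens elimination, each element of $SU(2^n)$ is a product of $O(1)$ elements of the copies. If all the generators move a vector by at most $\eta$, then the gap of each copy shows that all its elements move it by $O(\eta)$. Hence so does all of $SU(2^n)$, and the criterion above applies.

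For ii), each element of $Sp(2n,\F_2)$ is a product of $O(n^2)$ of these generators \cite{AG04}. The criterion applies with $\eta=\Omega(n^{-2})$.
\end{proof}

\section{Explicit approximations of twirling channels}

\subsection{Approximating a general twirling channel $T$}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $p\geq1$ be an integer, $0<\gamma,\epsilon<1$ and $D\geq1$. There is a list $\mathcal W$ of
\[ N\leq D\left(\frac{2p}{\gamma\epsilon}\right)^C \]
words in $p$ letters and their inverses with the following property. Let $\pi$ be a finite-dimensional unitary representation of a compact group, and replace the letters by a list with gap $\gamma$ for $\pi$. Then
\[ \|T_{\mathcal W}(\rho)-T(\rho)\|_1\leq\epsilon \]
for every $\rho\geq0$ such that $\Tr\rho\leq1$ and $\rho\leq D\sigma$ for some invariant state $\sigma$. The words have length at most $(2p/\gamma)^C\log(2D/\epsilon)$, and the $i$-th word can be computed deterministically in time $\poly(p,1/\gamma,\log(2D/\epsilon))$.
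\end{theorem}

The hypothesis holds for every state supported on an invariant subspace of dimension at most $D$: take for $\sigma$ the maximally mixed state on that subspace.

Fix the list $\Sigma$ of Lemma~\ref{lem:ramanujan}. For an integer $b\geq1$, let $\ell=\lceil b/\log q\rceil$ and let $g_b:\{0,1\}^b\to\Sigma^\ell$ be the injection given by expansion in base $q$. Set $\Phi_b(X)=\E_y g_b(y)\cdot X$. Since $q^\ell\leq q2^b$, we have $\Phi_b(X)\leq qT_\Sigma^\ell(X)$ for $X\geq0$. Also, $T_\Sigma^\ell(X)$ is the orthogonal sum of $T(X)$ and $(T_\Sigma-T)^\ell(X)$. As the $2$-norm is monotone on positive operators, \eqref{eq:ramanujan} gives
\begin{equation}\label{eq:walk}
\|\Phi_b\Phi_{b'}(X)\|_2^2\leq q^4\left(2^{-0.99(b+b')}\|X\|_2^2+\|T(X)\|_2^2\right)\qquad\text{for all }X\geq0.
\end{equation}

The words are built in rounds, with the help of a classical register. A \emph{round of size $r$}, for an integer $r\geq1$, accepts a register content $u$ of at most $64r$ bits. We pad it with zeros and view it as $(u_0,u_1,u_2,u_3)\in\F^4$, where $\F=\F_{2^{16r}}$. The round proceeds as follows.
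\begin{enumerate}
\item Draw $32r$ fresh random bits $y=(y_1,y_2)\in\F^2$.
\item Compute $h_y(u)=y_2(u_0+u_1y_1+u_2y_1^2+u_3y_1^3)$, and let $z_y(u)$ be its first $r$ bits.
\item Apply $g_{32r}(y)$ and then $g_r(z_y(u))$ to the quantum system.
\item Replace the content of the register by $(h_y(u),y)$, which has $48r$ bits.
\end{enumerate}
For $u\neq u'$, the difference $h_y(u)-h_y(u')$ is uniform over $y_2$, except for at most three values of $y_1$. Therefore
\begin{equation}\label{eq:hash}
\P\big(h_y(u)=h_y(u')\big)\leq4\cdot2^{-16r},\qquad \P\big(z_y(u)=z_y(u')\big)\leq2^{-r}+3\cdot2^{-16r}.
\end{equation}

We describe the register and the quantum system jointly by a \emph{family} $(B_u)$ of positive operators, identified with the block-diagonal operator $\bigoplus_uB_u$. A round is a quantum channel on families, so it contracts the trace distance. Fix an input state $\rho$ and set
\[ \tau=\|T(\rho)\|_\infty,\qquad\mu_s=2^{-s}\|\rho\|_\infty+\tau. \]
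Thus $\mu_s$ is the size of the largest eigenvalue that one would hope for after spending $s$ random bits.

\begin{definition}
A family $(B_u)$ with sum $B=\sum_uB_u$ is \emph{$(r,s,c)$-good} if
\[ \text{(a) }\ \Tr B\leq1\text{ and }T(B)\leq\tau\one,\qquad\text{(b) }\ \sum_u\|B_u\|_2^2\leq c\mu_s,\qquad\text{(c) }\ B\leq2^{8r}\mu_s\one. \]
\end{definition}

Condition (b) says that the register and the system together hold essentially all the entropy spent so far. Condition (c) says that at most $8r$ bits of it are missing from the system. The key lemma shows that one round reduces this waste.

\begin{lemma}\label{lem:round}
Let $(B_u)$ be $(r,s,c)$-good, with $c\leq2$ and a register of at most $64r$ bits. Its image under a round of size $r$ is within trace distance $6q\,2^{-r/16}$ of a $(0.95r,\,s+32r,\,c+2^{2-8r})$-good family.
\end{lemma}

\begin{proof}
Write $\mu=\mu_s$ and $\mu'=\mu_{s+32r}$, so that $2^{-32r}\mu\leq\mu'$ and $\tau\leq\mu'$. By (a) and (c), $\|B\|_2^2\leq2^{8r}\mu$. Let $(B'_{v,y})$ be the image family and $B'$ its sum. It satisfies (a), since $T(B')=T(B)$.

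\emph{Step 1: the register loses no entropy.} The operator $B'_{v,y}$ is a unitary conjugate of $2^{-32r}\sum_{u:h_y(u)=v}B_u$. All the numbers $\Tr(B_uB_{u'})$ are nonnegative, and their sum is $\|B\|_2^2$. So \eqref{eq:hash} gives
\begin{equation}\label{eq:step1}
\sum_{v,y}\|B'_{v,y}\|_2^2\leq2^{-32r}\left(c\mu+4\cdot2^{-16r}\|B\|_2^2\right)\leq(c+2^{2-8r})\mu'.
\end{equation}

\emph{Step 2: the hash value is uniform on the large eigenvalues.} Let $C_{z,y}=\sum_{u:z_y(u)=z}B_u$. For each $y$ we have $\sum_zC_{z,y}=B$, and
\begin{equation}\label{eq:Bprime}
B'=\E_y\sum_z\big(g_r(z)g_{32r}(y)\big)\cdot C_{z,y}.
\end{equation}
As in Step 1,
\[ \E_y\sum_z\|C_{z,y}-2^{-r}B\|_2^2=\E_y\sum_z\|C_{z,y}\|_2^2-2^{-r}\|B\|_2^2\leq c\mu+3\cdot2^{-16r}\|B\|_2^2\leq3\mu. \]
Let $P$ be the spectral projector of $B$ for the eigenvalues larger than $2^{4r}\mu$. Its rank is at most $2^{-4r}/\mu$. Put $E_{z,y}=P(C_{z,y}-2^{-r}B)P$. By Cauchy--Schwarz,
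\begin{equation}\label{eq:E}
\E_y\sum_z\|E_{z,y}\|_1\leq\left(2^r\cdot\frac{2^{-4r}}{\mu}\cdot3\mu\right)^{1/2}=\sqrt3\,2^{-3r/2}.
\end{equation}

\emph{Step 3: the small eigenvalues do no harm.} Let $P^\perp=\one-P$, $B_+=BP$ and $B_-=BP^\perp$. Since $0\leq C_{z,y}\leq B$,
\[ C_{z,y}\leq2PC_{z,y}P+2P^\perp C_{z,y}P^\perp\leq2\left(2^{-r}B_++E_{z,y}+B_-\right). \]
Inserting this in \eqref{eq:Bprime} and using \eqref{eq:E}, we obtain $B'\leq M+E$, where $\|E\|_1\leq2\sqrt3\,2^{-3r/2}$ and
\[ M=2\,\Phi_r\Phi_{32r}(B_+)+2^{r+1}\,\Phi_r\Phi_{32r}(B_-). \]
We have $\|B_+\|_2^2\leq2^{8r}\mu$ and $\|B_-\|_2^2\leq2^{4r}\mu$, and (a) gives $\|T(B_\pm)\|_2^2\leq\tau$. As $0.99\cdot33=32.67$, inequality \eqref{eq:walk} yields
\[ \|\Phi_r\Phi_{32r}(B_+)\|_2^2\leq2q^42^{7.33r}\mu',\qquad 2^{2r}\|\Phi_r\Phi_{32r}(B_-)\|_2^2\leq2q^42^{5.33r}\mu'. \]
Hence $\|M\|_2\leq6q^22^{3.665r}\sqrt{\mu'}$.

\emph{Step 4: truncation.} Let $Q$ be the spectral projector of $B'$ for the eigenvalues larger than $2^{7.6r}\mu'$. Then $\|Q\|_2^2\leq2^{-7.6r}/\mu'$, so
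\[ \Tr(QB')\leq\|Q\|_2\|M\|_2+\|E\|_1\leq6q^22^{-0.135r}+2\sqrt3\,2^{-3r/2}\leq9q^22^{-r/8}. \]
By \eqref{eq:gentle}, the family $(Q^\perp B'_{v,y}Q^\perp)$ is within trace distance $6q\,2^{-r/16}$ of $(B'_{v,y})$. Its sum $B'Q^\perp$ is at most $B'$, which gives (a). Compression does not increase the $2$-norm, so \eqref{eq:step1} gives (b). Finally $7.6r=8\cdot0.95r$, which gives (c).
\end{proof}

Iterating, we get words that add all but a constant number of their random bits to the entropy of any state, until the twirl itself is the obstacle.

\begin{proposition}\label{prop:entropy}
For $D\geq1$ and $0<\delta<1$ there are $K=(q/\delta)^{O(1)}$ and a list $\mathcal W_0$ of at most $D(q/\delta)^{O(1)}$ words in $\Sigma$ such that, for every state $\rho$, $T_{\mathcal W_0}(\rho)$ is within trace distance $\delta$ of an operator $B$ with
\[ 0\leq B\leq K\left(\frac{\|\rho\|_\infty}{D}+\|T(\rho)\|_\infty\right)\one. \]
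\end{proposition}

\begin{proof}
Let $r_*=\lceil16\log(300q/\delta)\rceil$ and $J=\lceil(\log D)/32\rceil$. Define $r_1=r_*$ and $r_{i+1}=\lfloor r_i/0.95\rfloor$. This sequence is strictly increasing, because $r_*\geq20$. Let $L\geq1$ be minimal such that $r_1+\cdots+r_L\geq J$, and decrease $r_L$ to $\max(r_*,J-r_1-\cdots-r_{L-1})$. Then $J\leq\sum_ir_i\leq J+r_*$, each $r_i$ is at least $r_*$, and no value occurs more than twice.

Starting from an empty register, perform rounds of sizes $r_L,r_{L-1},\ldots,r_1$, in this order. This is allowed since $48r_{i+1}\leq64r_i$. Let $\mathcal W_0$ list the resulting words, one for each value of the $s=32\sum_ir_i$ random bits. Then $D\leq2^s\leq2^{32(r_*+1)}D$.

The initial family consists of $\rho$ alone and is $(r_L,0,1)$-good. Goodness is preserved when the first parameter increases, and $0.95r_{i+1}\leq r_i$. We can therefore apply Lemma~\ref{lem:round} at each round to the good family produced by the previous one. The parameter $c$ stays below $1+2\sum_{r\geq r_*}2^{2-8r}\leq2$. Since rounds contract the trace distance, the total error is at most
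\[ 12q\sum_{r\geq r_*}2^{-r/16}\leq300q\,2^{-r_*/16}\leq\delta. \]
The last family is $(r_*,s,2)$-good, so its sum $B$ satisfies the claim with $K=2^{8r_*}$.
\end{proof}

A short ordinary walk now finishes the job. Some care is needed because $T(\rho)$ may have eigenvalues of very different sizes.

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\mathcal W_0$ and $K$ from Proposition~\ref{prop:entropy} with $\delta=\epsilon^2/128$, and set $\rho'=T_{\mathcal W_0}(\rho)$. The operator $\sigma'=(\sigma+T(\rho))/2$ is invariant, has trace at most $1$, and satisfies $\rho\leq2D\sigma'$ and $T(\rho)\leq2\sigma'$. We work on its support, which is an invariant subspace containing the support of $\rho$. For $j\geq0$, let $P_j$ be the spectral projector of $\sigma'$ for the interval $(2^{-j-1},2^{-j}]$. These projectors are invariant. So is $\omega=\sum_j2^{-j}P_j$, and $\Tr\omega\leq2$.

Let $\rho_j=P_j\rho P_j$ and $p_j=\Tr\rho_j$. Then $\|\rho_j\|_\infty\leq2D2^{-j}$ and $\|T(\rho_j)\|_\infty\leq2\cdot2^{-j}$. By Proposition~\ref{prop:entropy} and homogeneity, $P_j\rho'P_j=T_{\mathcal W_0}(\rho_j)$ is within trace distance $\delta p_j$ of an operator bounded by $4K2^{-j}$. Let $\Pi_j\leq P_j$ be the spectral projector of $P_j\rho'P_j$, on the range of $P_j$, for the eigenvalues at most $8K2^{-j}$. The weight $x_j=\Tr((P_j-\Pi_j)\rho')$ satisfies
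\[ x_j\leq4K2^{-j}\Tr(P_j-\Pi_j)+\delta p_j\leq x_j/2+\delta p_j, \]
so $x_j\leq2\delta p_j$. With $\Pi=\sum_j\Pi_j$ and $B=\Pi\rho'\Pi$, inequality \eqref{eq:gentle} gives $\|\rho'-B\|_1\leq2\sqrt{2\delta}=\epsilon/4$.

Since $B\geq0$,
\[ \|P_iBP_j\|_2^2\leq\|P_iB^{1/2}\|_2^2\,\|B^{1/2}P_j\|_\infty^2\leq p_i\cdot8K2^{-j}. \]
We use this for $i\leq j$, and take adjoints for the other blocks. It gives
\[ \|\omega^{-1/4}B\omega^{-1/4}\|_2^2\leq2\sum_i\sum_{j\geq i}2^{(i+j)/2}\,8K2^{-j}p_i\leq55K. \]
H\"older's inequality gives $\|X\|_1\leq(\Tr\omega)^{1/2}\|\omega^{-1/4}X\omega^{-1/4}\|_2$, and multiplication by powers of $\omega$ commutes with $T_\Sigma$ and $T$. So \eqref{eq:ramanujan} implies
\[ \|(T_\Sigma^\ell-T)(B)\|_1\leq\sqrt{110K}\,q^{-0.495\ell}. \]
Choose the least $\ell$ for which this is at most $\epsilon/2$. Let $\mathcal W$ consist of all products of a word of $\Sigma^\ell$, on the left, with a word of $\mathcal W_0$. As $T(\rho')=T(\rho)$,
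\[ \|T_{\mathcal W}(\rho)-T(\rho)\|_1=\|(T_\Sigma^\ell-T)(\rho')\|_1\leq2\|\rho'-B\|_1+\epsilon/2\leq\epsilon. \]

The size of $\mathcal W$ is $|\mathcal W_0|q^\ell\leq D(q/\epsilon)^{O(1)}$. Each word has $O(\log(qD/\epsilon))$ factors from $\Sigma$. Computing it takes only changes of base and arithmetic in binary fields of degree $O(\log(qD/\epsilon))$, which can be constructed deterministically in polynomial time \cite{Sho90}.
\end{proof}

\subsection{Approximating the twirling channel $T^{(t)}$}

We now specialize to the unitary group.

\begin{theorem}\label{th:design}
Let $d\geq2$, $t,k\geq1$ and $0<\epsilon<1$, and let $R=R(d,t,k)$ be as in \eqref{eq:R}.
\begin{enumerate}
\item[i)] There is an explicit list $\mathcal U$ of at most $(2/\epsilon)^CR$ unitaries on $\C^d$ such that
\[ \big\|T^{(t)}_{\mathcal U}-T^{(t)}\big\|_{\diamond,k}\leq\epsilon. \]
Its $i$-th element is a word of length $O(\log(R/\epsilon))$ in the generators of Lemma~\ref{lem:generators}, computable from $i$, $R$ and $\epsilon$ in time $\poly(\log(R/\epsilon))$. If $d=2^n$, it is a circuit of $O(n\log(R/\epsilon))$ gates, of depth $O(\log(R/\epsilon))$ when $3$ divides $n$.
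\item[ii)] Every channel within distance $\epsilon$ of $T^{(t)}$ in the norm $\|\cdot\|_{\diamond,k}$ has Kraus rank at least $(1-\epsilon/2)R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi\in(\C^d)^{\otimes t}\otimes\C^k$ be a unit vector. In the decomposition \eqref{eq:SW}, its component in $V_\lambda\otimes([\lambda]\otimes\C^k)$ has Schmidt rank at most $r_\lambda=\min(d_\lambda,kf_\lambda)$. So $\psi$ lies in an invariant subspace $\bigoplus_\lambda V_\lambda\otimes F_\lambda$ with $\dim F_\lambda\leq r_\lambda$, whose dimension is at most $R$. Apply Theorem~\ref{th:main} to $\pi(U)=U^{\otimes t}\otimes\one$, with $D=R$, error $\epsilon/2$ and the generators of Lemma~\ref{lem:generators}. The error is at most $\epsilon/2$ on pure states, hence on Hermitian operators of trace norm at most $1$. Splitting an arbitrary operator into its real and imaginary parts proves i).

For ii), take $\psi=\bigoplus_\lambda\sqrt{d_\lambda r_\lambda/R}\,\phi_\lambda$, where $\phi_\lambda\in V_\lambda\otimes([\lambda]\otimes\C^k)$ is maximally entangled with Schmidt rank $r_\lambda$. By Schur's lemma, its twirl is maximally mixed on a subspace of dimension $R$. A channel of Kraus rank $N$ maps $\psi$ to a state of rank at most $N$. The trace norm of the difference is then at least $2(1-N/R)$.
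\end{proof}

Other representations are handled in the same way.

\begin{corollary}\label{cor:others}
For every $0<\epsilon<1$ there are explicit lists of
\begin{enumerate}
\item[i)] at most $(2/\epsilon)^Cd^{t+t'}$ unitaries approximating the $U^{\otimes t}\otimes\bar U^{\otimes t'}$-twirl within $\epsilon$ in one-to-one norm;
\item[ii)] at most $(2/\epsilon)^C\binom{d+t-1}{t}$ unit vectors in $\C^d$ whose $t$-th moment $\E\proj\phi^{\otimes t}$ is within trace distance $\epsilon$ of the Haar moment;
\item[iii)] at most $(2/\epsilon)^CM!/(M-t)!$ permutations of $M\geq t$ points under which the image of every $t$-tuple of distinct points is within $\ell_1$-distance $\epsilon$ of uniform among such tuples.
\end{enumerate}
\end{corollary}
\begin{proof}
In Theorem~\ref{th:main}, take for $D$ the dimension of, respectively, $(\C^d)^{\otimes(t+t')}$, the symmetric subspace of $(\C^d)^{\otimes t}$, and the permutation representation on $t$-tuples of distinct points. For iii), use Kassabov's generating sets of the symmetric groups \cite{Kas07}. With the identity added, they have bounded size and uniform gap $\Omega(1)$.
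\end{proof}

\begin{remark}
The rank argument above shows that the sizes in ii) and iii) are also optimal up to the factor depending on $\epsilon$.
\end{remark}

\section{Application: efficient non-malleable encryption against bounded side information}

\subsection{Length-preserving encryption}

Let $d=2^n$. A list $\mathcal U$ of unitaries on $\C^d$ defines an encryption scheme with key length $\log|\mathcal U|$: encrypt with $U$ and decrypt with $U^*$. Every perfectly correct scheme whose ciphertexts have the same dimension as its messages is of this form. It is \emph{perfectly secret} if $\E_UUXU^*=\Tr(X)\one/d$ for all $X$.

An attack is a channel $\Lambda$ on $\C^d\otimes\C^k$, where the second factor holds the side information. Its effect on the message and the side information is
\[ \Theta_{\mathcal U}(\Lambda):X\mapsto\E_{U\in\mathcal U}(U^*\otimes\one)\,\Lambda\big((U\otimes\one)X(U^*\otimes\one)\big)\,(U\otimes\one). \]
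Let $\Theta(\Lambda)$ be the same average over the Haar measure. Denote by $P_a$, for $a\in\F_2^{2n}$, the Hermitian Pauli operators, with $P_0=\one$. Expand each Kraus operator of $\Lambda$ as $A=\sum_aP_a\otimes A_a$. Conjugation acts irreducibly on traceless operators, so Schur's lemma gives
\begin{equation}\label{eq:ideal}
\Theta(\Lambda)=\id\otimes\Lambda_=+\frac1{d^2-1}\sum_{a\neq0}P_a(\cdot)P_a\otimes\Lambda_{\neq},
\end{equation}
where $\Lambda_==\sum_AA_0(\cdot)A_0^*$ and $\Lambda_{\neq}=\sum_A\sum_{a\neq0}A_a(\cdot)A_a^*$. Up to an error $2/d^2$, this map either leaves the message alone or replaces it by the maximally mixed state. Following the description of non-malleability by channel twirls \cite{ABW09,AM17,LM20}, we make the following definition.

\begin{definition}
The scheme $\mathcal U$ is \emph{$\epsilon$-non-malleable against $m$ qubits of side information} if $\|\Theta_{\mathcal U}(\Lambda)-\Theta(\Lambda)\|_\diamond\leq\epsilon$ for every $k\leq2^m$ and every channel $\Lambda$ on $\C^d\otimes\C^k$.
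\end{definition}

\begin{theorem}\label{th:nm}
Let $n\geq2$, $0\leq m\leq n$ and $0<\epsilon<1$.
\begin{enumerate}
\item[i)] There is a perfectly secret length-preserving scheme on $n$ qubits that is $\epsilon$-non-malleable against $m$ qubits of side information and has key length
\[ 2n+2m+O\big(\log n\,\log^2(n/\epsilon)\big). \]
Circuits for encryption and decryption, using ancillas that are returned to $\ket0$, are computable from the key in deterministic time $\poly(n,\log(1/\epsilon))$. For $m=n$ the scheme is $\epsilon$-non-malleable against any amount of side information.
\item[ii)] Every length-preserving scheme on $n$ qubits that is $\epsilon$-non-malleable against $m$ qubits of side information has key length at least $2n+2m-4$.
\end{enumerate}
\end{theorem}

The one-time pad already uses $2n$ bits. After it, an attack is described by the distribution of a Pauli error. We must make this distribution nearly uniform with almost no further key. Clifford operations cannot do so, since they map a single Pauli operator to a single Pauli operator.

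\subsection{Spreading operators with a short key}

Consider vectors $v=\sum_aP_a\otimes v_a$, where the $P_a$ act on some number of qubits and the $v_a$ lie in an arbitrary finite-dimensional Hilbert space. We use the norm $\|v\|^2=\sum_a\|v_a\|^2$, which comes from the normalized Hilbert--Schmidt product. Let $p_v(a)=\|v_a\|^2$, and call $v$ \emph{traceless} if $v_0=0$. A unitary $W$ acts by $W.v=\sum_aWP_aW^*\otimes v_a$. This action is isometric and fixes $v_0$. We refer to $a$ as the \emph{label}; it has two bits for each qubit.

\begin{proposition}\label{prop:spread}
For $n\geq2$ and $0<\beta<1/2$ there are $K_0=(n/\beta)^{O(1)}$ and $n$-qubit unitaries $W_y$, indexed by $O(\log n\log^2(n/\beta))$ bits, such that for every traceless unit vector $v$ the distribution $p=\E_yp_{W_y.v}$ satisfies
\[ \sum_a\max\big(0,\,p(a)-K_0/d^2\big)\leq\beta. \]
A circuit for $W_y$ is computable in time $\poly(n,\log(1/\beta))$.
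\end{proposition}

We begin with an uncertainty relation for operators. Identify the basis of $r$ qubits with $\F_{2^r}$. Let $\iota(x)=1/x$, with $\iota(0)=0$, and define $V_s\ket x=\ket{\iota(x+s)}$. The properties of $\iota$ used below are those behind its use in block ciphers \cite{Nyb93}.

\begin{lemma}\label{lem:uncertainty}
Let $s$ be uniform among $L$ distinct elements of $\F_{2^r}$, and let $v$ be a traceless unit vector on $r$ qubits. On average over $s$, the labels $a$ with $p_{V_s.v}(a)>5L2^{-r/2}$ have total weight at most $2/L$ under $p_{V_s.v}$.
\end{lemma}

\begin{proof}
We first show that, for $s\neq s'$ and nonzero labels $a,a'$, the unit vectors $V_s^*P_aV_s$ and $V_{s'}^*P_{a'}V_{s'}$ have inner product at most $5\cdot2^{-r/2}$ in modulus. Let $e=s+s'$. The operator $V_sV_{s'}^*$ is the permutation $f(x)=\iota(\iota(x)+e)$, and $f(x)=x/(1+ex)$ for $x\notin\{0,1/e\}$. Up to phases, $P_a\ket x=\chi(\zeta x)\ket{x+\alpha}$ and $P_{a'}\ket x=\chi(\zeta'x)\ket{x+\alpha'}$, where $\chi$ is the canonical additive character. The modulus of the inner product is
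\[ 2^{-r}\,\Big|\sum_{x:\ f(x+\alpha')+f(x)=\alpha}\chi\big(\zeta'x+\zeta f(x)\big)\Big|. \]
If $\alpha'\neq0$ then, apart from at most four values of $x$, the constraint reads $\alpha(1+ex)(1+ex+e\alpha')=\alpha'$. So the sum has at most six terms. If $\alpha'=0$ and $\alpha\neq0$, it is empty. If $\alpha=\alpha'=0$, then $\zeta,\zeta'\neq0$. The substitution $w=1+ex$ turns the sum, up to a sign and three terms, into the Kloosterman sum $\sum_{w\neq0}\chi(\zeta'w/e+\zeta/(ew))$. This has modulus at most $2\cdot2^{r/2}$ by Weil's bound \cite[Theorem 5.45]{LN97}. In all cases the claim follows.

Now let $H_s$ be the set of labels in the statement. It does not contain $0$, and $|H_s|\leq2^{r/2}/(5L)$. Consider the vectors $V_s^*P_aV_s$ for all $s$ and all $a\in H_s$. Those with the same $s$ are orthonormal. So their Gram matrix has unit diagonal, and the off-diagonal entries of each row have total modulus at most $1$. Its norm is therefore at most $2$, which gives $\sum_s\sum_{a\in H_s}p_{V_s.v}(a)\leq2$.
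\end{proof}

Next we move the entropy of the label onto a fixed set of qubits, using a Clifford circuit. We rely on the extractor of Trevisan \cite{Tre01}, with the analysis of Raz, Reingold and Vadhan \cite{RRV02} and a linear underlying code. It has the following guarantee. Suppose that $C\log(N/\delta)\leq\kappa\leq N$ and $M\leq\kappa/3$. There are linear maps $E_y:\F_2^N\to\F_2^M$, indexed by $O(\log^2(N/\delta))$ bits and computable in time $\poly(N,\log(1/\delta))$, such that $(y,E_yw)$ is within $\ell_1$-distance $\delta$ of uniform whenever $y$ is uniform and $w$ is independent of $y$ with all probabilities at most $2^{-\kappa}$.

\begin{lemma}\label{lem:extract}
Let $0<\delta<1/2$, $r\geq C_0\log(1/\delta)$ and $\ell=\lfloor r/100\rfloor$, where $C_0$ is a large enough constant. There are efficiently computable $r$-qubit unitaries $Z_y$, indexed by $O(\log^2(r/\delta))$ bits, such that for every traceless unit vector $v$, the marginal of $\E_yp_{Z_y.v}$ on the first $2\ell$ qubits is within $\ell_1$-distance $\delta$ of uniform.
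\end{lemma}

\begin{proof}
Write labels as $(u,w)$, where $u\in\F_2^{4\ell}$ belongs to the first $2\ell$ qubits. Let $E_y$ be the extractor on $w$ with $8\ell$ output bits, $\kappa=\lfloor r/4\rfloor$ and error $\delta/4$. Denote by $\Omega$ the matrix of the symplectic form, on any number of qubits. Every alternating form on $\F_2^{8\ell}$ has an isotropic subspace of dimension $4\ell$, which can be found by linear algebra. Applying this to $E_y\Omega E_y^{\mathsf T}$ gives a surjection $R_y:\F_2^{8\ell}\to\F_2^{4\ell}$ such that $F_y=R_yE_y$ satisfies $F_y\Omega F_y^{\mathsf T}=0$. The rows of the matrix $(\one\,|\,F_y)$ then have symplectic Gram matrix $\Omega$, so they extend to a symplectic basis. Hence there is an efficiently computable Clifford circuit $\Gamma_y$ \cite{AG04} whose action on labels replaces $u$ by $u+F_yw$.

Let $L$ be the least power of two that is at least $16/\delta$. Our unitaries are $\Gamma_yV_s$, with $s$ as in Lemma~\ref{lem:uncertainty} and independent of $y$. Removing the heavy labels of that lemma contributes at most $4/L\leq\delta/4$ to the distance. For each $s$, what remains is a measure $\nu$ with all weights at most $b=5L2^{-r/2}$. Fix $u$, and let $\nu_u$ be the total mass of $\nu(u,\cdot)$. If $\nu_u\geq2^\kappa b$, the extractor applies to the normalized measure. Since $R_y$ is onto, $u+F_yw$ is then within $\delta/4$ of uniform, and this value of $u$ contributes at most $\nu_u\delta/4$. Otherwise it contributes at most $2^{\kappa+1}b$. The total distance is at most
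\[ \delta/4+\delta/4+2^{4\ell+\kappa+1}b\leq\delta/2+10L2^{-0.21r}\leq\delta. \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
Let $\delta=\beta/(2n^2)$ and $r_0=C_0\log(1/\delta)$. We take $C_0$ large enough that $4^{-\lfloor r/100\rfloor}\leq\delta$ for $r\geq r_0$. Initially all $n$ qubits are \emph{active}. As long as the number $r$ of active qubits is at least $r_0$, apply Lemma~\ref{lem:extract} to them with a fresh seed, and then \emph{freeze} the first $\ell=\lfloor r/100\rfloor$ of them. This stops after $J\leq\min(n,O(\log n))$ steps, and $W_y$ is the product of these steps.

Consider the distribution of the label after $j$ steps, averaged over the seeds. Let $e_j$ be the $\ell_1$-distance from uniform of its frozen part, and $b_j$ the probability that its active part is zero. Then $e_0=b_0=0$. Fix the first $j$ seeds and write the current vector as $\sum_fP_f\otimes(\one\otimes v'_f+v''_f)$, where $f$ is the frozen label and $v''_f$ is traceless on the active qubits. The next step fixes each $\one\otimes v'_f$, and maps each $v''_f$ to a traceless vector of the same norm. The weights of these two parts therefore simply add. The first parts have average total weight $b_j$. On each $v_f''$, Lemma~\ref{lem:extract} makes the label of the first $2\ell$ active qubits $\delta$-close to uniform. Of these qubits, $\ell$ are frozen and $\ell$ stay active. Thus
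\[ e_{j+1}\leq e_j+2b_j+\delta,\qquad b_{j+1}\leq b_j+4^{-\ell}+\delta\leq b_j+2\delta, \]
and $e_J\leq2J^2\delta\leq\beta$. At the end, $r<r_0$ qubits are active. Writing $p(f)$ for the marginal on the frozen qubits,
\[ \sum_a\max(0,p(a)-4^{r-n})\leq\sum_f\max(0,p(f)-4^{r-n})\leq e_J. \]
So we can take $K_0=4^{r_0}$.
\end{proof}

\subsection{The scheme and its security}

\begin{proof}[Proof of Theorem \ref{th:nm}]
Take $W_y$ and $K_0$ from Proposition~\ref{prop:spread} with $\beta=\epsilon/3$. Apply Theorem~\ref{th:main} to the generators of $Sp(2n,\F_2)$ from Lemma~\ref{lem:generators}, with $D=4^mK_0$ and error $\epsilon/3$. Read the resulting list $\mathcal W$ as Clifford circuits $C_1,\ldots,C_N$, where $N\leq4^m(n/\epsilon)^{O(1)}$. The key is $(x,y,i)$, with $x\in\F_2^{2n}$, and the encryption unitary is
\[ U_{x,y,i}=W_y^*\,C_i^*\,P_x. \]
The key length and the efficiency are as claimed, and $P_x$ gives perfect secrecy.

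Let $\Lambda$ be an attack. For each of its Kraus operators $A$, write
\[ (C_iW_y\otimes\one)A(C_iW_y\otimes\one)^*=\sum_aP_a\otimes A_a^{y,i}. \]
Averaging over $x$ removes all terms with two different labels, so
\[ \Theta_{\mathcal U}(\Lambda)=\sum_aP_a(\cdot)P_a\otimes\Lambda_a,\qquad\Lambda_a=\sum_A\E_{y,i}A_a^{y,i}(\cdot)(A_a^{y,i})^*. \]
Here $\Lambda_0=\Lambda_=$. The difference with \eqref{eq:ideal} preserves Hermiticity, so its diamond norm is attained on a pure state $\xi$. By the triangle inequality and unitary invariance, that norm is at most
\begin{equation}\label{eq:target}
\sum_{a\neq0}\Big\|\Big(\Lambda_a-\frac{\Lambda_{\neq}}{d^2-1}\Big)(\proj\xi)\Big\|_1,
\end{equation}
where the maps act on the side information only.

For a Kraus operator $A$, consider the traceless vector $v=\sum_{a\neq0}P_a\otimes A_a\xi$. The squared norms of these vectors sum to at most $1$. So it suffices to bound the contribution of each $A$ to \eqref{eq:target} by $\epsilon\|v\|^2$, and we may normalize $\|v\|=1$. The vectors $A_a\xi$, $a\neq0$, span a space $\mathcal K$ of dimension at most $\min(k^2,d^2)$, because $\xi$ has Schmidt rank at most $k$ between the side information and the rest. Thus $\dim\mathcal K\leq4^m$ if $k\leq2^m$, and for every $k$ if $m=n$.

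Let $Sp(2n,\F_2)$ act on $\C^{d^2-1}\otimes\mathcal K$ by permuting the nonzero labels, and consider the state
\[ \rho=\sum_{a\neq0}\proj a\otimes\rho_a,\qquad\rho_a=\E_y\proj{(W_y.v)_a}. \]
Since $W_y$ acts unitarily on the first factor of $v$, we have $\sum_a\rho_a=\sum_a\proj{v_a}$. The action on nonzero labels is transitive, so every block of $T(\rho)$ equals $\sum_a\proj{v_a}/(d^2-1)$. Conjugation by $C_i$ permutes the Pauli operators up to signs, so the block of $T_{\mathcal W}(\rho)$ with label $a$ is $\E_{y,i}A_a^{y,i}\proj\xi(A_a^{y,i})^*$. The contribution of $A$ to \eqref{eq:target} is therefore exactly $\|T_{\mathcal W}(\rho)-T(\rho)\|_1$.

Scale down every block $\rho_a$ whose trace exceeds $K_0/d^2$ until it has this trace. By Proposition~\ref{prop:spread}, the result $\tilde\rho$ satisfies $\|\rho-\tilde\rho\|_1\leq\epsilon/3$. Also $\tilde\rho\leq(K_0/d^2)\one\leq D\sigma$, where $\sigma$ is the maximally mixed state on $\C^{d^2-1}\otimes\mathcal K$. Theorem~\ref{th:main} gives
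\[ \|T_{\mathcal W}(\rho)-T(\rho)\|_1\leq2\|\rho-\tilde\rho\|_1+\epsilon/3\leq\epsilon, \]
which proves i).

For ii), suppose first that $m<n$, and let $k=2^m$. Consider the unitary attack that swaps the side information with $m$ ciphertext qubits and flips one further ciphertext qubit. The swap equals $k^{-1}\sum_bP_b\otimes P_b$. Hence $\Lambda_==0$, and $\Lambda_{\neq}$ is completely depolarizing. Let both the message and the side information be maximally entangled with reference systems. By \eqref{eq:ideal}, the ideal output is maximally mixed on a subspace of dimension $(d^2-1)k^2$. The real output has rank at most $|\mathcal U|$. Therefore
\[ |\mathcal U|\geq(1-\epsilon/2)(d^2-1)4^m. \]
For $m=n$, use this bound with $m-1$. In both cases $|\mathcal U|\geq2^{2n+2m-4}$.
\end{proof}

\begin{remark}
The proof of i) works for every completely positive, trace non-increasing $\Lambda$. By polarization, a map of diamond norm at most $1$ is a sum of four such maps with unimodular coefficients. So the scheme also approximates $\Theta$ within $4\epsilon$ in the $2^m$-bounded diamond-to-diamond norm of \cite{LM20}.
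\end{remark}

\subsection{A note on what remains open}

The exponent $C$ in Theorem~\ref{th:main} is large and we have not tried to optimize it. When $\epsilon$ is polynomially small in $D$, the bound $(D/\epsilon^2)^{1+o(1)}$ that follows from \cite{JMRW22} is better. Our guarantees are in trace norm and concern parallel uses of the unitary. They give neither the one-to-infinity bound that the random designs of \cite{LM20} satisfy, nor relative-error designs. Finally, the key length in Theorem~\ref{th:nm} is $2n+2m+o(n)$ as long as $\log(1/\epsilon)=o(\sqrt{n/\log n})$. We do not know whether an efficient scheme can reach the additive term $O(\log(n/\epsilon))$ that random sampling achieves for $m=0$.

\begin{thebibliography}{ABHHT26}
\small
\bibitem[AG04]{AG04} S.~Aaronson, D.~Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A} 70, 052328, 2004.
\bibitem[AM17]{AM17} G.~Alagic, C.~Majenz. Quantum non-malleability and authentication. \emph{CRYPTO} 2017.
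\bibitem[ABW09]{ABW09} A.~Ambainis, J.~Bouda, A.~Winter. Nonmalleable encryption of quantum information. \emph{J. Math. Phys.} 50, 042106, 2009.
\bibitem[AS04]{AS04} A.~Ambainis, A.~Smith. Small pseudo-random families of matrices: derandomizing approximate quantum encryption. \emph{RANDOM} 2004.
\bibitem[ABHHT26]{ABHHT26} A.~Anshu, S.~Balasubramanian, J.~Haferkamp, A.~W.~Harrow, X.~Tan. Depth-1 expanders on the unitary group and applications. arXiv:2609.01605.
\bibitem[Aub09]{Aub09} G.~Aubrun. On almost randomizing channels with a short Kraus decomposition. \emph{Comm. Math. Phys.} 288, 2009.
\bibitem[BH26]{BH26} T.~Baer, J.~Haah. Random unitary circuits with constant spectral gap. arXiv:2607.20919.
\bibitem[BCGST02]{BCGST02} H.~Barnum, C.~Cr\'epeau, D.~Gottesman, A.~Smith, A.~Tapp. Authentication of quantum messages. \emph{FOCS} 2002.
\bibitem[BY26]{BY26} Z.~Brakerski, H.~Yuen. On scalable pseudorandom unitaries and the unitary synthesis problem. arXiv:2605.09957.
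\bibitem[BHH16]{BHH16} F.~Brand\~ao, A.~W.~Harrow, M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Comm. Math. Phys.} 346, 2016.
\bibitem[CRVW02]{CRVW02} M.~Capalbo, O.~Reingold, S.~Vadhan, A.~Wigderson. Randomness conductors and constant-degree lossless expanders. \emph{STOC} 2002.
\bibitem[DCEL09]{DCEL09} C.~Dankert, R.~Cleve, J.~Emerson, E.~Livine. Exact and approximate unitary 2-designs and their application to fidelity estimation. \emph{Phys. Rev. A} 80, 012304, 2009.
\bibitem[DN06]{DN06} P.~Dickinson, A.~Nayak. Approximate randomization of quantum states with fewer bits of key. \emph{AIP Conf. Proc.} 864, 2006.
\bibitem[FHS13]{FHS13} O.~Fawzi, P.~Hayden, P.~Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. \emph{J. ACM} 60, 2013.
\bibitem[HH09]{HH09} M.~B.~Hastings, A.~W.~Harrow. Classical and quantum tensor product expanders. \emph{Quantum Inf. Comput.} 9, 2009.
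\bibitem[HLSW04]{HLSW04} P.~Hayden, D.~Leung, P.~Shor, A.~Winter. Randomizing quantum states: constructions and applications. \emph{Comm. Math. Phys.} 250, 2004.
\bibitem[Ind07]{Ind07} P.~Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. \emph{STOC} 2007.
\bibitem[JMRW22]{JMRW22} F.~G.~Jeronimo, T.~Mittal, S.~Roy, A.~Wigderson. Almost Ramanujan expanders from arbitrary expanders via operator amplification. \emph{FOCS} 2022. arXiv:2209.07024.
\bibitem[KNR09]{KNR09} E.~Kaplan, M.~Naor, O.~Reingold. Derandomized constructions of $k$-wise (almost) independent permutations. \emph{Algorithmica} 55, 2009.
\bibitem[Kas07]{Kas07} M.~Kassabov. Symmetric groups and expander graphs. \emph{Invent. Math.} 170, 2007.
\bibitem[LM20]{LM20} C.~Lancien, C.~Majenz. Weak approximate unitary designs and applications to quantum encryption. \emph{Quantum} 4, 313, 2020. arXiv:1911.06742.
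\bibitem[LN97]{LN97} R.~Lidl, H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, 1997.
\bibitem[NZ96]{NZ96} N.~Nisan, D.~Zuckerman. Randomness is linear in space. \emph{J. Comput. Syst. Sci.} 52, 1996.
\bibitem[Nyb93]{Nyb93} K.~Nyberg. Differentially uniform mappings for cryptography. \emph{EUROCRYPT} 1993.
\bibitem[OSP23]{OSP23} R.~O'Donnell, R.~A.~Servedio, P.~Paredes. Explicit orthogonal and unitary designs. \emph{FOCS} 2023. arXiv:2310.13597.
\bibitem[RR99]{RR99} R.~Raz, O.~Reingold. On recycling the randomness of states in space bounded computation. \emph{STOC} 1999.
\bibitem[RRV02]{RRV02} R.~Raz, O.~Reingold, S.~Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. \emph{J. Comput. Syst. Sci.} 65, 2002.
\bibitem[Sho90]{Sho90} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 1990.
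\bibitem[TaS17]{TaS17} A.~Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. \emph{STOC} 2017.
\bibitem[TSSR11]{TSSR11} M.~Tomamichel, C.~Schaffner, A.~Smith, R.~Renner. Leftover hashing against quantum side information. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem[Tre01]{Tre01} L.~Trevisan. Extractors and pseudorandom generators. \emph{J. ACM} 48, 2001.
\bibitem[Wak17]{Wak17} E.~Wakakuwa. Symmetrizing cost of quantum states. \emph{Phys. Rev. A} 95, 032328, 2017.
\end{thebibliography}

\end{document}
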